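# Worst-case uniform error of quantile regression trees whose nodes have many faces

Claude

*Autonomous unpublished manuscript*

We study piecewise polynomial estimates of conditional quantiles and their derivatives on convex cells that may be chosen after seeing the responses. The dimension $d$ and the polynomial degree are fixed. The covariate density is bounded above and away from zero, and so is the conditional response density near the quantiles of interest. We give a finite-sample error bound that holds for all sufficiently populated cells with small approximation error, and needs no eigenvalue condition or bound on the number of faces. A cell with $M$ faces adds at most $1$, $(\log eM)^{3/2}$ or $M^{(d-3)/(d-1)}$, up to a constant factor, to the logarithm in the usual variance bound, according as $d\le2$, $d=3$ or $d\ge4$. For oblique trees with a minimum node size or a minimum node width, we prove matching worst-case lower bounds in a location model with uniform design. These give a condition on the nodes that is necessary and sufficient for uniform consistency under every splitting rule.

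*Keywords:* cap covering; convex polytope; derivative estimate; oblique split; piecewise polynomial estimate; uniform consistency

## 1. Introduction

A quantile regression tree divides the covariate space into cells and fits a polynomial in each cell by quantile regression. The same responses usually determine both the cells and the fits, so the choice of a cell can bias the estimate within it. An error bound that applies to every splitting rule must measure how large this bias can become.

Chaudhuri and Loh (2002) proved that such estimates and their derivatives are uniformly consistent. Besides conditions on the approximation error and the response density, they made three assumptions about the cells. The cells are polyhedra with a fixed maximum number of faces. Their normalized design matrices have eigenvalues bounded away from zero, which excludes thin cells unless the fits are constant. Finally, a cell of diameter $\delta$ holds many more than $\delta^{-2m}\log n$ observations, where $m$ is the degree of the fit. The first assumption is automatic for splits on single variables. It is a real restriction for the oblique splits of Breiman *et al.* (1984), each of which may add a face.

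Later work has supplied rates. Wager and Walther (2015) obtained sharp concentration bounds for averages over rectangular leaves. Bettinger *et al.* (2025; 2026) showed that the stochastic error of an average over $N$ points is at most of order $(v\log n/N)^{1/2}$, for response-dependent cells from a class of Vapnik–Chervonenkis dimension $v$. For polyhedra with $M$ faces in dimension $d\ge2$, $v$ is at least of order $M$. Cattaneo, Feng and Shigida (2024) obtained optimal uniform rates for quantile regression on given quasi-uniform partitions. Cattaneo, Chandak and Klusowski (2024) bounded the integrated risk of greedy oblique trees, and Xu *et al.* (2026) studied the spatial adaptation of CART. None of these results determines how the uniform error depends on the number of faces.

We determine this dependence, up to constants, when the covariate density is bounded above and away from zero. The factor $M\log n$ of the combinatorial argument can be replaced by the sum $\log(en/N)+\kappa(M)$, where $\kappa(M)$ is bounded for $d\le2$, logarithmic for $d=3$ and a power of $M$ smaller than one for $d\ge4$. No eigenvalue condition is needed, and the bound is uniform in the quantile level. We also construct trees that attain the bound while all their terminal nodes obey a size or width constraint. For estimating the quantile function, the three assumptions above can thus be replaced by $N/\log n\to\infty$. For estimating derivatives under a width constraint, the bound on faces can be dropped at no cost if and only if $d\le2$.

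Our arguments draw on the theory of empirical processes indexed by all convex sets. The entropy of that class is due to Bronshtein (1976). Upper bounds for the process were given by Bolthausen (1978) for $d=2$, Talagrand (1994) for $d=3$ and Kur *et al.* (2019) for $d\ge4$. We borrow Talagrand's use of ellipsoids, the cap coverings of Bárány and Larman (1988) (see also Arya *et al.* 2017), and the adaptive multiscale perturbations of Dudley (1982) and Shor (1986). What we add is the dependence on the number of faces, its localization to cells of any size and shape, and the geometry of the trees that can realize it.

Section 2 states the results and Section 3 works out some special cases. Appendix A proves the bound for cells. Appendix B treats trees and constructs the least favourable ones.

## 2. Definition and uniform error of the estimates

Let $(Y_1,X_1),\dots,(Y_n,X_n)$, $n\ge2$, be independent, with $X_i\in\mathbb R^d$ and a common conditional distribution function $F(y|x)$. We estimate $g_\alpha(x)=\inf\{y:F(y|x)\ge\alpha\}$ for $x$ in a bounded Borel set $C$ and $\alpha$ in a set $A\subset(0,1)$. We write $|E|$ for the volume of a set and $\#E$ for its cardinality.

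A *cell* is a non-empty convex subset $t$ of $C$. Let $N_t$ be the number of $X_i$ in $t$ and $\delta(t)$ its diameter. Its width $w(t)$ is the least distance between two parallel hyperplanes that enclose it. Its number of faces $M_t$ is the least $M\ge1$ for which $t$ is the intersection of $C$ with $M$ open or closed half-spaces, with $M_t=\infty$ if there is none. Put $\|f\|_t=\sup_t|f|$.

Let $\mathcal P$ be the space of polynomials of degree at most $m\ge0$. The estimate $\hat g_{\alpha,t}$ is any minimizer over $q\in\mathcal P$ of

$$\sum_{X_i\in t}\{|Y_i-q(X_i)|+(2\alpha-1)(Y_i-q(X_i))\}.$$

Our statements hold for all minimizers. The symbol $D^u$ denotes a partial derivative of order $[u]\le m$, and $0^0=1$.

**Condition 1.** *There are $\epsilon,f_-,f_+>0$ such that, for all $x\in C$ and $\alpha\in A$, $F(\cdot|x)$ has a density between $f_-$ and $f_+$ on $(g_\alpha(x)-\epsilon,g_\alpha(x)+\epsilon)$.*

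**Condition 2.** *The $X_i$ are identically distributed, with a density on $C$ that is bounded above and away from zero.*

**Condition 3.** *The set $C$ is convex with non-empty interior. The derivatives of order $m$ of the functions $g_\alpha$, $\alpha\in A$, have a common modulus of continuity $\omega$ on $C$.*

Condition 1 is Condition 4 of Chaudhuri and Loh (2002), imposed on a set of levels. Condition 2 concerns the design alone and places no restriction on the cells. Condition 3 serves only to bound the approximation error by a multiple of $b(t)=\delta(t)^m\omega(\delta(t))$.

Throughout, $K$ and $c$ are positive constants that may change from line to line. They depend only on $d$, $m$, $C$ and the bounds in Conditions 1 and 2, unless we say otherwise. Put $\beta=(d-1)/(d+1)$. Let $\kappa(x)=1$ for $x<1$, and for $x\ge1$ let

$$\kappa(x)=\begin{cases}1,&d\le2,\\ (\log ex)^{3/2},&d=3,\\ x^{(d-3)/(d-1)},&d\ge4.\end{cases}$$

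This function is non-decreasing, and $\kappa(ax)\le Ka\,\kappa(x)$ for $a\ge1$.

Say that a cell $t$ has *accuracy* $\psi$ if, for all $\alpha\in A$ and $p\in\mathcal P$ with $\|g_\alpha-p\|_t+\psi\le c$,

$$w(t)^{[u]}\|D^u(\hat g_{\alpha,t}-p)\|_t\le K\{\|g_\alpha-p\|_t+\psi\},\qquad [u]\le m.\tag{1}$$

**Theorem 1.** *Assume Condition 1.*

(a) *Under Condition 2, for every $\tau>0$, with probability at least $1-e^{-\tau}$ every cell with $N_t\ge1$ has accuracy*

$$\psi(t)=\left\{\frac{\log(en/N_t)+\kappa(M_t\wedge N_t^\beta)+\tau}{N_t}\right\}^{1/2}.\tag{2}$$

(b) *Let the design be arbitrary and let $0<\lambda\le1$. With probability at least $1-1/n$, every cell with $N_t\ge1$ that satisfies $N_t^{-1}\sum_{X_i\in t}q(X_i)^2\ge\lambda\|q\|_t^2$ for all $q\in\mathcal P$ has accuracy $(M_t\log n/N_t)^{1/2}$. Here the constants also depend on $\lambda$.*

Part (a) is the main assertion. Part (b) is a routine combinatorial bound, included to cover the setting of Chaudhuri and Loh (2002). Their eigenvalue condition implies its hypothesis, and gives $w(t)\ge c\delta(t)$ when $m\ge1$. With $p$ a Taylor polynomial of $g_\alpha$, part (b) yields the convergence of coefficients to which they reduce their theorem.

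A *tree* starts from $C$ and repeatedly divides a node into its parts inside and outside a closed half-space. For $2d\le M\le\infty$ we consider two classes of trees, in both of which every terminal node has $M_t\le M$.

- In the *size class*, every terminal node has $N_t\ge k$. We put $h=(k/n)^{1/d}$ and $M^*=\min\{M,k^\beta,n/k\}$.
- In the *width class*, every terminal node has $w(t)\ge h$. We put $k=nh^d$ and $M^*=\min\{M,k^\beta,(n/k)^{1/2}\}$.

The non-random parameters $k$, $h$ and $M$ may vary with $n$. For either class define

$$\psi_n=\left\{\frac{\log(n/k)+\kappa(M^*)}{k}\right\}^{1/2}.$$

Lower bounds are proved in the following *location model*. The $X_i$ are uniform on $C=[0,1]^d$, $A=\{\alpha\}$, and $Y_i=g_\alpha(X_i)+e_i$ with $g_\alpha\in\mathcal P$. The errors are independent of each other and of the $X_i$. They have a common density $f_e$ that is continuous and positive at their $\alpha$th quantile, zero. Conditions 1–3 then hold with $b(t)=0$. In this model, constants may also depend on $\alpha$ and $f_e$.

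**Theorem 2.** *Consider either class, and suppose that $k/\log n\to\infty$ and $k/n\to0$.*

(a) *Under Conditions 1–3, with probability tending to one, every terminal node with $b(t)\le c$ of every tree in the class satisfies*

$$\sup_{\alpha\in A}\ w(t)^{[u]}\|D^u(\hat g_{\alpha,t}-g_\alpha)\|_t\le K\{b(t)+\psi_n\},\qquad[u]\le m.$$

(b) *In the location model, for each $u$ with $[u]\le m$, with probability tending to one the class contains a tree with a terminal node $t$ such that $h\le w(t)\le Kh$ and*

$$w(t)^{[u]}\|D^u(\hat g_{\alpha,t}-g_\alpha)\|_t\ge c\psi_n.$$

**Corollary.** *Suppose that $k/n\to0$. Take $0\le r\le m$ for the width class, or $r=0$ for the size class, and consider the condition*

$$\frac{kh^{2r}}{\log(n/k)+\kappa(M^*)}\to\infty.\tag{3}$$

(a) *Assume (3) and Conditions 1–3. Let $T_n$ be any data-dependent tree in the class for which $h^{-r}\max_{t\in T_n}b(t)\to0$ in probability. Then, for $[u]\le r$,*

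$$\sup_{\alpha\in A}\max_{t\in T_n}\|D^u(\hat g_{\alpha,t}-g_\alpha)\|_t\to0\quad\text{in probability}.$$

(b) *In the location model, for $[u]=r$, the supremum of this error over the class tends to zero in probability if and only if (3) holds.*

The lower bounds concern the least favourable splitting rule. They show that no better guarantee can be given in terms of these constraints on the nodes. They do not assert that CART or any other particular algorithm attains the worst case.

## 3. Example: Deep oblique trees

For $r=0$, condition (3) is equivalent to $k/\log n\to\infty$, since $\kappa(k^\beta)/k\to0$ as $k\to\infty$. Under Conditions 1–3, shrinking diameters and a minimum node size of larger order than $\log n$ therefore make the quantile estimate uniformly consistent. The degree of the fit, the depth of the tree and the shapes of the nodes play no part.

Depth does affect the rate. Let $k=n^a$ with $0<a<1$. The worst-case stochastic error has order $(\log n/k)^{1/2}$, as for a fixed grid of cubes, exactly when $\kappa(M^*)=O(\log n)$. This permits

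- any $M$ if $d\le2$;
- $\log M=O((\log n)^{2/3})$ if $d=3$;
- $M=O((\log n)^{(d-1)/(d-3)})$ if $d\ge4$.

In particular, oblique trees of depth $O(\log n)$ lose only a constant factor, whereas the combinatorial bound loses a factor $(\log n)^{1/2}$.

Now consider derivatives of order $r$ in the width class. For fixed $M$, condition (3) says that $nh^{d+2r}/\log n\to\infty$. For $M=\infty$ it says that the following quantity tends to infinity.

| Case | Quantity |
|---|---|
| $d\le2$ or $r=0$ | $nh^{d+2r}/\log n$ |
| $d=3$, $r\ge1$ | $nh^{3+2r}/(\log n)^{3/2}$ |
| $d\ge4$, $r\ge1$ | $nh^{\,d+2r+\frac{d-3}{2}\min\{r,\ d/(d-1)\}}$ |

In the first two rows only the range $n^{-1}\le h^{d+2r}\le n^{-1/2}$ needs checking. There $\log(n/k)\asymp\log n$, and in the second row $\log M^*\asymp\log n$ as well. The last row follows by substituting the two candidates for $M^*$ in (3).

For instance, let $d=5$, $m\ge1$ and $h=n^{-2/15}$ in the location model. Every tree in the width class with a fixed bound on its faces estimates the gradient consistently. Without that bound, the worst-case error of the gradient grows like $n^{1/45}$.

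## Appendix A. Proof of Theorem 1

After a change of location and scale, $C\subset Q=[0,1]^d$. We may take $Y_i=g_{V_i}(X_i)$, where the $V_i$ are uniform on $(0,1)$ and independent of each other and of the design. Then $Y_i\le y$ if and only if $V_i\le F(y|X_i)$. Put $\zeta_i(a)=1\{V_i\le a\}-a$.

John's theorem places a convex body between an ellipsoid and its $d$-fold dilation. Together with the equivalence of norms on $\mathcal P$, it gives Markov's inequality

$$w(t)^{[u]}\|D^uq\|_t\le K\|q\|_t,\qquad q\in\mathcal P.\tag{4}$$

We use symmetrization, Lévy's inequality and the contraction principle as in Ledoux and Talagrand (1991). We also use Talagrand's concentration inequality (Massart 2000). It states that if $Z$ is the supremum of the moduli of sums of independent centred variables bounded by one, and each sum has variance at most $\sigma^2$, then $Z\le K(EZ+\sigma\sqrt\tau+\tau)$ with probability at least $1-e^{-\tau}$. The suprema in this appendix are measurable, because a subset of the sample cut out by $M$ half-spaces is also cut out by $M$ closed half-spaces with rational coefficients.

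**Proposition 1.** *Assume Condition 1, and let $\psi>0$ and $0<\lambda\le1$. Suppose that $N_t\ge1$ and that the following hold for every $q\in\mathcal P$ with $\|q\|_t=1$.*

(i) *$\sup_a|\sum_{X_i\in t}q(X_i)\zeta_i(a)|\le N_t\psi$.*

(ii) *There is a set $J$ of at least $\lambda N_t$ indices with $X_i\in t$, on which $q(X_i)$ has constant sign and modulus at least $\lambda$, such that $\sup_a|\sum_{i\in J}\zeta_i(a)|\le N_t\psi$.*

*Then $t$ has accuracy $\psi$, with constants that also depend on $\lambda$.*

**Proof.** Put $b=\|g_\alpha-p\|_t$ and $\sigma=K(b+\psi)$. Take $K$ large and then $c$ small, so that $2b\le\lambda\sigma<\epsilon$. Suppose that $\|\hat g_{\alpha,t}-p\|_t>\sigma$, and let $q=(\hat g_{\alpha,t}-p)/\|\hat g_{\alpha,t}-p\|_t$.

Along the ray from $p$ in direction $q$, the loss is convex and has a minimum beyond $\sigma$. Its subgradients at $\sigma$ are therefore non-positive. With $a_i=F(p(X_i)+\sigma q(X_i)|X_i)$, this gives

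$$0\ge\sum_{X_i\in t}q(X_i)\zeta_i(\alpha)+\sum_{X_i\in t}q(X_i)[1\{V_i\le a_i\}-1\{V_i\le\alpha\}].$$

The first sum is at least $-N_t\psi$. A term of the second sum can be negative only if $p(X_i)+\sigma q(X_i)$ lies between $p(X_i)$ and $g_\alpha(X_i)$. In that case $\alpha-f_+b<V_i\le\alpha+f_+b$. By (i) with $q=1$, there are at most $2N_t(f_+b+\psi)$ such terms.

For $i\in J$, the fitted value differs from $g_\alpha(X_i)$ by at least $\lambda\sigma/2$, in the direction of the sign of $q$. Hence $|a_i-\alpha|\ge f_-\lambda\sigma/2$, and by (ii) these terms contribute at least $\lambda N_t(f_-\lambda^2\sigma/2-2\psi)$. Altogether,

$$0\ge f_-\lambda^3\sigma/2-2f_+b-5\psi,$$

which is false for large $K$. Thus $\|\hat g_{\alpha,t}-p\|_t\le\sigma$, and (4) gives (1). □

A *cap* of a compact convex set $S$ is its intersection with a closed half-space. Let $W(S,V)$ be the union of the caps of volume at most $V$. Bárány and Larman (1988) showed that $|W(S,V)|\le K V^{2/(d+1)}|S|^{(d-1)/(d+1)}$ for $d\ge2$, with $K$ depending only on $d$. Thus

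$$|W(S,V)|\le KV^{1-\beta}\qquad\text{for }S\subset Q.\tag{5}$$

**Proposition 2.** *Let $d\ge2$, let $S\subset Q$ be compact and convex, and let $0<V\le1$. There is a list of at most $KV^{-\beta}$ closed half-spaces with the following property. If a closed half-space $H$ meets $S$ and $|S\setminus H|\le V$, then some listed $H'$ satisfies*

$$S\cap H\subset H',\qquad|(S\cap H')\setminus H|\le V/2.$$

**Proof.** One half-space containing $Q$ serves whenever $|S\setminus H|\le V/2$. For the other cases we first recall the standard cap covering argument.

For $x\in S$ put $\Delta_x=(S-x)\cap(x-S)$. Convexity shows that

$$\Delta_x/2\subset\Delta_y\subset3\Delta_x/2\qquad\text{if }y\in x+\Delta_x/2.$$

Let $G$ be a cap with volume in $(V/2,V]$ and centroid $x$. Since $G-x\subset d(x-G)$, we have $G\subset x+d\Delta_x$. At least half of $x+\Delta_x$ lies in $G$, so $|\Delta_x|\le2V$. The set $G'=x+(G-x)/(2d)$ lies in $G\cap(x+\Delta_x/2)$.

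Choose a maximal family of such caps for which the sets $G'$ are disjoint. By (5) it has at most $KV^{-\beta}$ members. If $G'$ meets $G_1'$, where $G_1$ is a member with centroid $x_1$, then $\Delta_x\subset3\Delta_{x_1}$ and $G\subset x_1+(3d+2)\Delta_{x_1}$. By John's theorem, every cap with volume in $(V/2,V]$ therefore lies in one of $KV^{-\beta}$ parallelepipeds of volume at most $KV$.

Now let $H=\{\ell\le0\}$, with $\ell$ affine, and let $B$ be such a parallelepiped containing $S\cap\{\ell\ge0\}$. Use coordinates in which $B$ is the unit cube, and scale $\ell$ to have unit gradient. Since $H$ meets $S$, the function $\ell$ vanishes somewhere in $B$. For any small constant $c$, a list of boundedly many affine functions, depending only on $B$ and $c$, therefore contains an $\ell'$ with $\ell-c\le\ell'\le\ell$ on $B$. Put $H'=\{\ell'\le0\}$.

The set $(S\cap H')\setminus H$ lies in $B\cap\{0<\ell\le c\}$, whose volume is at most $V/2$ for small $c$. Since $|S\setminus H|>V/2$, some $x\in S\setminus H$ has $\ell'(x)>0$. Suppose that some $y\in S\cap H$ also had $\ell'(y)>0$. The segment from $x$ to $y$ would then contain a point of $S$ with $\ell=0<\ell'$. That point lies in $B$, which is impossible. Hence $S\cap H\subset H'$. □

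Let $\mathcal K_M$ be the class of non-empty intersections of $Q$ with at most $M$ closed half-spaces, and let $\mathcal K_\infty$ be the union of these classes.

**Proposition 3.** *Let $d=3$ and let $\mathcal F\subset\mathcal K_\infty$ be finite. There are maps $\pi_i:\mathcal F\to\mathcal F$, $i\ge0$, such that $\pi_i$ takes at most $2^{2^i}$ values and*

$$\sum_{i\ge0}\bigl(2^i|S\,\triangle\,\pi_iS|\bigr)^2\le K\qquad\text{for all }S\in\mathcal F.$$

**Proof.** Describe $S$ by half-spaces whose boundaries meet $Q$, including the six that define $Q$. Sort them into six groups according to the largest coordinate, in modulus, of the normal and the sign of that coordinate. After a symmetry of the cube, each group defines the epigraph of a convex function $f$ on $\mathbb R^2$. This function has subgradients in $[-1,1]^2$ and satisfies $|f|\le3$ on $[0,1]^2$. For two sets $S$ and $S'$, the volume $|S\triangle S'|$ is at most the sum of the six integrals $\int_{[0,1]^2}|f-f'|$.

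Define the Moreau envelope $\tilde f(x)=\min_y\{f(y)+|x-y|^2/2\}$, and let $P(x)$ be the minimizer. Both $P$ and $\nabla\tilde f(x)=x-P(x)$ are 1-Lipschitz. Also $P([-1,2]^2)\supset[0,1]^2$, and

$$\tilde f(x)-\tilde f'(x)\ge f(P(x))-f'(P(x)).$$

A 1-Lipschitz map does not increase area. Comparing level sets, and then exchanging $f$ and $f'$, we obtain

$$\int_{[0,1]^2}|f-f'|\le\int_{[-1,2]^2}|\tilde f-\tilde f'|.$$

Multiply the six envelopes by a fixed smooth function that equals one on $[-1,2]^2$ and has support in $(-2,3)^2$. List all their Fourier coefficients on $[-2,3]^2$ in order of increasing frequency, as a sequence $\theta(S)$. The second derivatives are bounded, so $\sum_jj^2\theta_j(S)^2\le K$. Moreover $|S\triangle S'|\le K\|\theta(S)-\theta(S')\|_2$.

The ellipsoid theorem (Talagrand 2014, Section 4.1) provides sets $E_i\subset\ell^2$ with $\#E_i\le2^{2^i}$ such that $\sum_i4^i\operatorname{dist}(\theta,E_i)^2\le K$ whenever $\sum_jj^2\theta_j^2\le1$. Rescale these sets and replace each of their points by a nearest point of $\theta(\mathcal F)$. The replacement at most doubles the distances. □

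**Proposition 4.** *Let $\nu\ge2$. Let $Z_1,\dots,Z_n$ be independent, with $P(Z_i\in E)\le\nu|E|/n$ for Borel sets $E\subset Q$. Put $R(E)=\sum_i\varepsilon_i1\{Z_i\in E\}$, where the $\varepsilon_i$ are independent random signs. For $1\le M\le\infty$,*

$$E\sup_{t\in\mathcal K_M}|R(t)|\le K\{\nu\,\kappa(M\wedge\nu^\beta)\}^{1/2}.$$

**Proof.** For $d=1$ this follows from Lévy's inequality. Let $d\ge2$ and $t=Q\cap\bigcap_jH_j$. We construct sets $Q=S_0\supset S_1\supset\cdots\supset t$ with $|S_l\setminus H_j|\le2^{-l}$ for every $j$. Given $S_l$, apply Proposition 2 with $V=2^{-l}$ to each $H_j$, and put $S_{l+1}=S_l\cap\bigcap_jH_j'$.

The set $S_l\setminus t$ lies in $W(S_l,2^{-l})$, which has volume at most $Kv_l$, where $v_l=2^{-(1-\beta)l}$. Given $S_l$, the set $S_{l+1}$ is determined by at most $M$ members of a list of length $K2^{\beta l}$. The logarithm of the number of choices is at most $K2^{\beta l}$, and at most $KM\log(e2^{\beta l}/M)$ if $2^{\beta l}>M$. As $t$ varies, the number of chains $(S_0,\dots,S_l)$ is therefore at most $\exp(Kh_l)$, where

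$$h_l=\begin{cases}2^{\beta l},&2^{\beta l}\le M,\\ M\log^2(e2^{\beta l}/M),&2^{\beta l}>M.\end{cases}$$

Let $L\ge1$ be the first $l$ with $h_l\ge\nu v_l$, and put $a_l=(\nu v_lh_l)^{1/2}$. Since $h_{l+1}\le Kh_l$, Bernstein's inequality gives

$$E\sup_t|R(S_l\setminus S_{l+1})|\le K(a_l+h_l)\le Ka_l,\qquad l<L.$$

Bounding $|R(S_L\setminus t)|$ by the number of points in $W(S_L,2^{-L})$ gives likewise

$$E\sup_t|R(S_L\setminus t)|\le K(\nu v_L+h_L)\le Ka_{L-1}.$$

Let $l_0$ be the largest $l\le L$ with $2^{\beta l}\le M$. Then $2^{\beta l_0}\le K(M\wedge\nu^\beta)$. For $l\le l_0$ we have $a_l=\nu^{1/2}2^{(\beta-1/2)l}$. For $l_0\le l<L$ we have

$$a_l\le Ka_{l_0}(1+l-l_0)2^{-(1-\beta)(l-l_0)/2}.$$

It follows that

$$E\sup_t|R(t)-R(S_{l_0})|\le Ka_{l_0},\qquad E\sup_t|R(S_{l_0})|\le K\sum_{l\le l_0}a_l.$$

Since $(2\beta-1)/\beta=(d-3)/(d-1)$, the assertion follows for $d\ne3$.

For $d=3$ we have $a_{l_0}=\nu^{1/2}$, and only the second bound needs improvement. Let $\mathcal F$ be the family of all the sets $S_{l_0}$, and put $i_0=1+\lceil l_0/2\rceil$. Then $\log\#\mathcal F\le K2^{i_0}$ and $2^{i_0}\le K(M\wedge\nu^{1/2})$. Use the maps of Proposition 3 for $i<i_0$, and let $\pi_{i_0}$ be the identity. By Bernstein's inequality and a union bound, with probability at least $1-e^{-\tau}$,

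$$|R(\pi_iS)-R(\pi_{i-1}S)|\le K(1+\tau)\{(\nu2^i|\pi_iS\,\triangle\,\pi_{i-1}S|)^{1/2}+2^i\}$$

for all $S\in\mathcal F$ and $1\le i\le i_0$. By Hölder's inequality and Proposition 3, the sum over $i$ is at most $K(1+\tau)(\nu^{1/2}i_0^{3/4}+2^{i_0})$. Integration over $\tau$, together with $E\max_S|R(\pi_0S)|\le K\nu^{1/2}$, completes the proof. □

**Proof of Theorem 1.** (a) For a parallelepiped $B$, let $B^-$ be its concentric copy scaled by a sufficiently small constant. For each $j\ge0$ there is a family $\mathcal B_j$ of at most $K2^{Kj}$ parallelepipeds, each of volume $\asymp2^{-j}$, with the following property. Every convex $t\subset Q$ with $2^{-j-1}<|t|\le2^{-j}$ satisfies

$$B^-\subset t\subset B\quad\text{for some }B\in\mathcal B_j.\tag{6}$$

Indeed, John's theorem places $t$ between the images of two fixed concentric cubes under an affine map. The coefficients of this map are bounded and its determinant has order $2^{-j}$, so the inverse of its linear part has norm at most $K2^j$. Rounding the coefficients to multiples of $c2^{-j}$ preserves the inclusions after the two cubes are changed by factors of two. A convex subset of $Q$ of smaller volume can be enlarged to volume $2^{-j}$, so it too lies in a member of $\mathcal B_j$.

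Put $\nu_j=n2^{-j}$ and $\tau_j=j+1+\tau$. We claim that, with probability at least $1-e^{-\tau}$, the following hold for all $j$ and $B\in\mathcal B_j$. First,

$$\#\{i:X_i\in B\cap C\}\le K_1(\nu_j+\tau_j),\qquad \#\{i:X_i\in B^-\}\ge c\nu_j-K\tau_j\ \text{ if }B^-\subset C,\tag{7}$$

where $K_1\ge1$ is a constant. Second, if $\nu_j\ge1$, then every cell $t\subset B$ satisfies

$$\sup_a\Bigl|\sum_{X_i\in t}\mu(X_i)\zeta_i(a)\Bigr|\le K\bigl[\{\nu_j(\kappa(M_t\wedge\nu_j^\beta)+\tau_j)\}^{1/2}+\tau_j\bigr].\tag{8}$$

Here $\mu$ is any monomial of degree at most $m$ in affine coordinates that map $B$ onto $Q$.

The bounds (7) follow from Bernstein's inequality and a union bound. For (8), consider the cells with $\kappa(M_t\wedge\nu_j^\beta)\le2^l$. Only integers $l\ge0$ with $2^l\le K\nu_j$ are needed. Symmetrize, remove the supremum over $a$ by Lévy's inequality after ordering the $V_i$, and remove $\mu$ by contraction. Apply Proposition 4 with $\nu=K\nu_j$, moving the observations outside $B\cap C$ to a point outside $Q$. The expected supremum is then at most $K(\nu_j2^l)^{1/2}$. Talagrand's inequality at level $K(\tau_j+2^l)$ and a union bound over $l$, $\mu$, $B$ and $j$ prove the claim.

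Work on this event, and let $\psi(t)\le c$; otherwise there is nothing to prove. Choose $j_0$ with

$$N_t/(4K_1)<\nu_{j_0}\le N_t/(2K_1).$$

Then $\tau_{j_0}\le KN_t\psi(t)^2$. For small $c$, the first bound in (7) shows that $t$ lies in no member of $\mathcal B_{j_0}$. Thus (6) holds with some $j<j_0$. The second bound in (7) now gives $\nu_j\asymp N_t$, so the right side of (8) is at most $KN_t\psi(t)$.

Let $\|q\|_t=1$. By (6), the coefficients of $q$ in the coordinates of $B$ are bounded. Hence (8) gives hypothesis (i) of Proposition 1, with $K\psi(t)$ in place of $\psi$.

In the same coordinates $q$ is $K$-Lipschitz on $B$. Shrink $t$ by a fixed factor towards a point at which $|q|\ge3/4$. The result is a convex subset of $t$ on which $q$ has constant sign and $|q|\ge1/2$. By (6) it contains $B_1^-$ for some $B_1\in\mathcal B_{j'}$ with $j\le j'\le j+K$. Take $J=\{i:X_i\in B_1^-\}$. By (7), $\#J\ge cN_t$. Since $B_1^-$ has at most $2d$ faces, (8) gives the rest of hypothesis (ii). Proposition 1 proves part (a).

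(b) Condition on the design. By the Vapnik–Chervonenkis bound, cells with at most $M$ faces produce at most $n^{KM}$ index sets $I=\{i:X_i\in t\}$. The same holds for their intersections with sets $\{i:q(X_i)\ge a\}$, $q\in\mathcal P$.

For fixed weights with $\sum_{i\in I}y_i^2\le\#I$,

$$\sup_a\Bigl|\sum_{i\in I}y_i\zeta_i(a)\Bigr|\le K(\#I\cdot M\log n)^{1/2},$$

except with probability $n^{-K'M}$, where $K'$ can be made arbitrarily large by increasing $K$. To see this, apply Hoeffding's inequality at the points $a=j/n$ to the positive and negative parts of the weights, and use monotonicity in $a$.

Apply this bound to an orthogonal basis of $\{(q(X_i))_{i\in I}:q\in\mathcal P\}$ and to the indicators of the intersections above. A union bound over $I$ and $M$ gives the two deviation bounds required in Proposition 1. Finally, if $\|q\|_t=1$, the hypothesis of (b) gives at least $\lambda N_t/4$ points at which $q$ has the same sign and $|q|\ge(\lambda/2)^{1/2}$. Proposition 1 applies with $\lambda/4$ in place of $\lambda$. □

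## Appendix B. Bounds for trees and the least favourable construction

We use Theorem 1(a) with $\tau=\log(n/k)$. By (6) and (7), there is a constant $K_0\ge1$ such that, with probability tending to one, every cell satisfies

$$N_t\ge n|t|/K_0\qquad\text{if }n|t|\ge K_0\log n.\tag{9}$$

**Proposition 5.** *Let $C$ be convex. If all terminal nodes of a tree have width at least $h$, each of them satisfies*

$$M_t\le Kh^{-d/2}\{\delta(t)/h\}^{1/2}.$$

**Proof.** Let $C=P_0\supset P_1\supset\cdots$ be the nodes on the path to $t$. By convexity, splits whose hyperplanes miss the closure $\bar t$ are redundant in the description of $t$. For each remaining split $j$, choose $x_j\in\bar t$ on its hyperplane. The set $P_{j-1}\setminus P_j$ contains a terminal node, and hence a ball with some centre $z_j$ and radius $\rho=ch$.

Fix $x_0\in t$ and put $R_l=2^{l+2}\delta(t)$. Assign $j$ to the least $l\ge0$ with $|z_j-x_0|\le R_l$. If $l\ge1$, then $|z_j-x_j|\ge R_l/4$ and $R_l\le K$.

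Fix $l$ and write $R=R_l$. With $B(x,R)$ denoting a closed ball, the sets

$$\Phi_j=(\bar P_j\cap B(x_0,R))+B(0,R)$$

decrease with $j$ and have volume at most $KR^d$. Let $j$ be assigned to $l$, and let $v$ be the unit normal of the split pointing away from $P_j$. Let $\sigma$ be the half of the segment $[x_j,z_j]$ adjacent to $z_j$, and put

$$\Gamma=\{y\in B(0,R):y\cdot v>R-\rho/2\}.$$

The segment $\sigma$ lies at least $\rho/2$ beyond the hyperplane, so $\sigma+\Gamma\subset\Phi_{j-1}\setminus\Phi_j$. The set $\Gamma$ has volume at least $c\rho(R\rho)^{(d-1)/2}$ and diameter at most $K(R\rho)^{1/2}$. Also

$$|\sigma+\Gamma|\ge|\Gamma|\max\{1,\operatorname{length}(\sigma)/\operatorname{diam}(\Gamma)\}.$$

Thus at most $K(\delta(t)/h)^{(d+1)/2}$ splits are assigned to $l=0$, and at most $K(R_l/h)^{d/2}$ to each $l\ge1$. Summing and using $h\le\delta(t)\le K$ proves the assertion. □

**Proof of Theorem 2(a).** In the size class there are at most $n/k$ terminal nodes, so $M_t\le n/k$. In the width class, $|t|\ge ch^{d-1}\delta(t)$, so (9) gives $N_t\ge ck\delta(t)/h$. With Proposition 5, we obtain in both classes

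$$N_t\ge ck,\qquad M_t\wedge N_t^\beta\le K(N_t/k)M^*.$$

Hence $\psi(t)\le K\psi_n$, and $\psi_n\to0$. Apply (1) with $p$ the Taylor polynomial of $g_\alpha$ at a point of $t$. By Condition 3, $w(t)^{[u]}\|D^u(g_\alpha-p)\|_t\le Kb(t)$, and the result follows. □

From now on we work in the location model under the hypotheses of Theorem 2. We write $\zeta_i=1\{e_i\le0\}-\alpha$. By (4), applied to $D^u(\hat g_{\alpha,t}-g_\alpha)$, it suffices to prove part (b) when $[u]=m$. Then $D^uq$ is constant for $q\in\mathcal P$. For a convex body $t_0$, let $q_0\in\mathcal P$ be the polynomial such that

$$\int_{t_0}q_0q=D^uq\qquad\text{for all }q\in\mathcal P.$$

**Proposition 6.** *Fix $t_0$. Let $\varrho\asymp h$ be non-random, and put $\nu=n\varrho^d$. Let $\Sigma_n$ be non-random Borel subsets of a fixed ball, with $|\Sigma_n|\to0$. Let $o$ range over at most $n$ non-random points with $o+\varrho(t_0\cup\Sigma_n)\subset Q$, and put $\xi_i=(X_i-o)/\varrho$. Uniformly over cells $t=o+\varrho t'$ with $t'\triangle t_0\subset\Sigma_n$ and $M_t\le\max(M^*,2d)$,*

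$$\nu f_e(0)\varrho^mD^u(\hat g_{\alpha,t}-g_\alpha)=-\sum_{X_i\in t}q_0(\xi_i)\zeta_i+o_P(k\psi_n).$$

**Proof.** Each $t'$ contains a ball of fixed radius, and $N_t\asymp k$. By Theorem 1, with probability tending to one the coefficients of $\Delta(\xi)=(\hat g_{\alpha,t}-g_\alpha)(o+\varrho\xi)$ are at most $K\psi_n$ in modulus.

Almost surely no polynomial in $\mathcal P$ interpolates more than $\dim\mathcal P$ observations. The optimality condition therefore gives

$$-\sum_{X_i\in t}q_0(\xi_i)\zeta_i=\sum_{X_i\in t}q_0(\xi_i)[1\{e_i\le\Delta(\xi_i)\}-1\{e_i\le0\}]+O(1).$$

Replacing $t'$ by $t_0$ on the right changes the sum by at most $K\#\{i:\xi_i\in\Sigma_n,\ |e_i|\le K\psi_n\}$. This count has mean $o(k\psi_n)$. For fixed $\Delta$, the sum over $t_0$ has mean $\nu f_e(0)D^u\Delta+o(k\psi_n)$ and variance $O(k\psi_n)$.

Now $k\psi_n\ge\{k\log(n/k)\}^{1/2}$, so $k\psi_n/\log n\to\infty$. By Bernstein's inequality, the counts and sums are within $o_P(k\psi_n)$ of their means, simultaneously for all $o$ and all $\Delta$ with coefficients on a grid of mesh $1/n$. This holds separately for the positive and negative parts of $q_0$. Monotonicity in $\Delta$ extends it to all the polynomials concerned. □

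**Proof of Theorem 2(b).** By Proposition 6, it suffices to find a tree in the class with a node of the kind described there for which

$$\sum_{X_i\in t}q_0(\xi_i)\zeta_i\ge ck\psi_n.\tag{10}$$

We treat separately two subsequences of values of $n$.

*Case 1: $\kappa(M^*)\le\log(n/k)$.* Divide $Q$ by axis-parallel splits into $L^d$ equal cubes, where $L=\lfloor(n/2k)^{1/d}\rfloor$. Take $t_0=Q$, $\Sigma_n=\partial Q$ and $\varrho=1/L$. With probability tending to one, this tree belongs to the class and $\sum q_0(\xi_i)^2\asymp k$ in every cube.

Given the design, the sums in (10) for different cubes are independent. Kolmogorov's lower exponential bound (Ledoux and Talagrand 1991, Lemma 8.1) states that a sum of bounded independent centred variables with variance $\sigma^2$ exceeds $x\sigma$ with probability at least $e^{-x^2}$, provided that $K\le x\le c\sigma$. Take $x^2=(d/2)\log L$. With probability tending to one, some cube has a sum of at least $c\{k\log(n/k)\}^{1/2}$, which gives (10).

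*Case 2: $\kappa(M^*)>\log(n/k)$.* Here $d\ge3$ and $M^*\to\infty$. Let $o$ be the centre of $Q$ and put $\varrho=(K_0k/n)^{1/d}$. In the coordinates $\xi=(y,z)\in\mathbb R^{d'}\times\mathbb R$, where $d'=d-1$, the cube $Q$ becomes $[-L,L]^d$ with $L=1/(2\varrho)$. The tree is built in four steps. The constants $c_2$, $K_2$ and $c_1$ appearing in them are chosen in that order.

1. *The template.* Put $I_0=[0,1]^{d'}$, $f_0(y)=|y|^2/2+3y_{d'}$ and
$$t_0=\{(y,z):y\in I_0,\ f_0(y)\le z\le z_1\},$$
where $z_1$ is a large constant. After $z$ is divided by $z_1$, this body tends to the unit cube as $z_1\to\infty$. For the cube, $q_0$ is a product of Legendre polynomials and does not vanish at the origin. We may therefore assume $q_0(0)\ne0$, so that $y\mapsto q_0(y,f_0(y))$ is a non-zero polynomial.

2. *The slopes.* Let $p$ be the largest integer with $p^{dd'}\le c_1M^*$. Put $\theta=p^{-d}$ and $\eta=p^{-2d'}$, so that
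$$\theta^{-d'}=\eta^{-d/2}\asymp M^*.$$
Number the residue classes of $i\in\mathbb Z^{d'-1}$ modulo $p$ by $\pi(i)\in\{0,\dots,p^{d'-1}-1\}$. Let $\mathcal A$ consist of the points $a=(\theta i,a_{d'})$ of $G=[-1,2]^{d'-1}\times[2,5]$ with $|a|^2\in\eta\pi(i)+\theta\mathbb Z$.

3. *The surface.* If $d=3$, put $J=\lfloor\frac14\log_2(1/\theta)\rfloor$ and use the $J$ levels $j=J+1,\dots,2J$. If $d\ge4$, put $J=1$ and use only the largest $j$ with $2^{-j}\ge K_2\theta$. Put $s_j=2^{-j}$ and $\gamma=c_2J^{-1/2}$.

   Fix a smooth function $0\le\phi\le1$ with support in the interior of $I_0$, equal to one on the concentric cube of half the side. For a dyadic cube $I\subset I_0$ of side $s_j$, let $\phi_I$ be the rescaled copy of $\phi$, and let $I^-$ be the concentric cube of half the side.

   Starting from $f_0$, process the levels in increasing order. Write $f_{<j}$ for the function obtained before level $j$. Call $I$ *active* if the Frobenius norm of $\nabla^2(f_{<j}-f_0)$ is at most $1/4$ throughout $I$. The *core* of an active cube is
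$$\{(y,z):y\in I^-,\ \gamma s_j^2/2<z-f_{<j}(y)<3\gamma s_j^2/4\}.$$
   Let $G_I$ be the sum of $q_0(\xi_i)\zeta_i$ over the core. If $G_I<0$, add $\gamma s_j^2\phi_I$ to the function. Call the final function $f$.

4. *The splits.* For $a\in\mathcal A$, let $\ell_a$ be the largest affine function with gradient $a$ that is at most $f$ on $I_0$. It touches $f$ at some $y_a\in I_0$. In order of increasing $|a|$, split off $\{z<\ell_a(y)\}$ as a terminal node. Next split off the sets $\{y_i<0\}$ and $\{y_i>1\}$ for each $i$, and finally $\{z>z_1\}$. The remaining node is
$$t'=\{(y,z):y\in I_0,\ \max_a\ell_a(y)\le z\le z_1\}.$$

*Properties of the slopes.* For each $i$, consecutive admissible values of $a_{d'}$ are $\asymp\theta$ apart. Hence $\#\mathcal A\le K\theta^{-d'}$, and every point of $G$ is within $K\theta$ of $\mathcal A$. If $a\ne\bar a$ and $|\bar a|\le|a|$, then

$$\Lambda:=|a|^2-|\bar a|^2+|a-\bar a|^2\ge\eta.\tag{11}$$

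Indeed, $\theta=\eta p^{d'-1}$, so the squared norms are multiples of $\eta$. If they are equal, the two indices are distinct and congruent modulo $p$, and then $|a-\bar a|^2\ge(p\theta)^2=\eta$.

*Properties of the surface.* Let $H_j$ be the Hessian of the function added at level $j$. It is bounded by $K\gamma$, has Lipschitz constant at most $K\gamma/s_j$, and integrates to zero on every cube of level $j$. The sum $\sum_{i<j}H_i$ therefore oscillates by at most $K\gamma$ on such a cube, and its inner product with $H_j$ in $L^2(I_0)$ is at most $K\gamma^2$. By induction,

$$\int_{I_0}\Bigl|\sum_{i<j}H_i\Bigr|^2\le K\gamma^2J=Kc_2^2.$$

For small $c_2$, the norm of this sum is at least $1/8$ throughout each inactive cube. At least three quarters of the cubes at each level are therefore active.

Only active cubes are modified, so $|\nabla^2(f-f_0)|\le1/2$ for small $c_2$. Also $\nabla f(I_0)\subset G$. Given $y\in I_0$, choose $a$ within $K\theta$ of $\nabla f(y)$. Strong convexity gives

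$$f-K\theta^2\le\max_a\ell_a\le f\qquad\text{on }I_0.\tag{12}$$

For large $K_2$ and $n$, the error $K\theta^2$ is at most $\gamma s_j^2/4$ at every level. When $d=3$, this follows from $s_j^2\ge\theta$.

The levels after $j$ raise the function by at most $\gamma s_j^2/3$ in total. A core of level $j$ thus lies either below or above all later cores over the same $y$, so the cores are disjoint. By (12), a core lies inside $t'$ if $G_I\ge0$ and outside $t'$ if $G_I<0$. Finally, $t'\triangle t_0$ lies in a non-random band $\Sigma_n$ around the graph of $f_0$, whose thickness tends to zero.

*The tree belongs to the class.* Its depth is at most $\#\mathcal A+2d$, which is at most $M^*$ for small $c_1$ and large $n$. For large $z_1$, the node $t'$ and the last $2d'+1$ nodes split off each contain a unit cube.

Consider the node split off by $\ell_a$. Put $R=cL$ and $y=y_a+sa+v$, where $R\le s\le2R$ and $|v|\le R\eta^{1/2}/4$. For every earlier slope $\bar a$, we have $\ell_a(y_a)=f(y_a)\ge\ell_{\bar a}(y_a)$. Hence, by (11),

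$$\ell_a(y)-\ell_{\bar a}(y)\ge(a-\bar a)\cdot(sa+v)\ge\frac{R\Lambda}2-\frac{R(\Lambda\eta)^{1/2}}4\ge\frac{R\eta}4.$$

The node therefore contains every $(y,z)$ with such a $y$ and $\ell_a(y)-R\eta/4\le z<\ell_a(y)$. For small $c$ these points lie in $[-L,L]^d$. They form a set of volume at least $cL^d\eta^{d/2}$, which contains a ball of radius $cL\eta$.

Recall that $\eta^{-d/2}\le c_1M^*$. In the size class $M^*\le KL^d$, so this volume exceeds one for small $c_1$. Every terminal node then has $N_t\ge k$ by (9). In the width class $M^*\le KL^{d/2}$, so the radius exceeds one for small $c_1$. Every terminal node then has width at least $\varrho\ge h$ in the original coordinates.

*The sum in (10) is large.* A fixed core of level $j$ contains on average $\mu_j=c\nu\gamma s_j^{d+1}$ points. We claim that, with probability tending to one, at every level at most a quarter of the cubes have cores with fewer than $\mu_j/2$ points.

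If $d=3$, then $\theta^{-2}\le k^{1/2}$, so $\mu_j\ge c(k/\log k)^{1/2}$. A core is determined by its cube and by the decisions made at the ancestors of that cube. There are thus at most $J4^{2J}2^J\le Kk$ possible cores, and Bernstein's inequality covers them all.

If $d\ge4$, the cores are non-random. Since $M^*\le k^\beta$, we have $\mu_j\ge c\,c_1^{-1/\beta}$. For small $c_1$, each core has fewer than $\mu_j/2$ points with probability at most $1/8$. Multinomial counts are negatively associated and the number of cores tends to infinity, so Chebyshev's inequality proves the claim.

By Step 1, for small $c$ and large $n$ we also have $|q_0|\ge c$ on $\Sigma_n$ over at least three quarters of the cubes at each level. At least a quarter of the cubes at each level are therefore active and have cores with at least $\mu_j/2$ points, on which $|q_0|\ge c$.

Condition on the design and examine the cores in order. Each core is determined by the earlier ones and is disjoint from them. Given the past, the variables $\zeta_i$ not yet examined are thus independent and have their original distribution. Comparison of second and fourth moments gives

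$$E(G_I^+\mid\text{past})=\tfrac12E(|G_I|\mid\text{past})\ge c\mu_j^{1/2}$$

for each of the cubes just counted.

The sum in (10) equals $\sum_IG_I^+$ plus the sum over the points of $t'$ that lie in no core. The latter sum and the martingale $\sum_I\{G_I^+-E(G_I^+\mid\text{past})\}$ both have conditional second moment at most $K\#\{i:\xi_i\in t_0\cup\Sigma_n\}=O_P(k)$. The sum in (10) is therefore at least

$$c\sum_js_j^{-d'}\mu_j^{1/2}-O_P(k^{1/2})\ \ge\ c(k\gamma)^{1/2}\sum_js_j^{-(d-3)/2}-O_P(k^{1/2}).$$

The leading term has order $k^{1/2}J^{3/4}$ if $d=3$, and order $k^{1/2}\theta^{-(d-3)/2}$ if $d\ge4$. In both cases this is the order of $\{k\kappa(M^*)\}^{1/2}$. Since $\kappa(M^*)>\log(n/k)\to\infty$, inequality (10) holds with probability tending to one. □

**Proof of the Corollary.** Condition (3) says that $h^{-r}\psi_n\to0$, and it implies $k/\log n\to\infty$. Its sufficiency follows from Theorem 2(a).

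Suppose that (3) fails, and pass to a subsequence on which $h^{-r}\psi_n$ is bounded away from zero. If $k/\log n\to\infty$ along a further subsequence, Theorem 2(b) shows that the worst-case error does not tend to zero.

Otherwise $k=O(\log n)$. Let $a_n\to\infty$ with $a_n\le\log n$. For large $n$, the class contains the corresponding class with $k$ replaced by $a_n\log n$. By Theorem 2(b), its worst-case error exceeds $ca_n^{-1/2}$ with probability tending to one. Since $a_n$ may diverge arbitrarily slowly, this error cannot tend to zero in probability. □
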